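\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\keywords{Robust control theory, $\nu$-metric, diffusion equation, sensor location, index condition}
\subjclass[2010]{Primary 93D21; Secondary 93B36, 93C20, 30H05}

\title[Sharp $\nu$-metric bounds for the diffusion equation]{Sharp global $\nu$-metric bounds for the one-dimensional diffusion equation with an uncertain sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the diffusion equation on $[0,1]$, insulated at $0$, with flux control at $1$ and observation at $a$. For unit coefficients, the index condition of the $\nu$-metric is shown to hold for all sensor positions $a,b$, and the best constants in $D|a^2-b^2|\le d(p_a,p_b)\le \frac12|a^2-b^2|$ are found ($D=0.4141\ldots$). For positive variable coefficients satisfying an integrability condition, we determine the exact worst case of $d(p_a,p_b)$ in terms of the temperature difference between the sensors under steady unit heating. The index condition holds whenever this difference is at most $2.6979\ldots$, and this constant is optimal.
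\end{abstract}

\maketitle

\section{Introduction}

\noindent This article determines how much an error in the sensor position can move a one-dimensional diffusion system in the $\nu$-metric of robust control.

Let $H^\infty$ be the algebra of bounded holomorphic functions on $\mC_+=\{s\in\mC:\re s>0\}$. The $\nu$-metric $d$ compares possibly unstable plants that have coprime factorisations over $H^\infty$. It is due to Vinnicombe \cite{Vin} for rational plants. Ball and Sasane \cite{BalSas} gave an abstract version, the case of $H^\infty$ was treated in \cite{Sas0,FreSas}, and Sasane \cite{Sas} removed the need for normalised factorisations for scalar plants. The metric is useful because the stability margin of a feedback loop drops by at most $d(p,\widetilde p)$ when the plant $p$ is replaced by $\widetilde p$ \cite[Theorem~4.5]{Sas}. It equals a chordal distance $\kappa$ if an \emph{index condition} holds, and equals $1$ otherwise.

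Computations of $d$ for delay systems can be found in \cite{Sas0,FreSas,Sas}. The closest work to ours is that of Sasane \cite{Sas25}, who considered
\begin{equation}\label{uniform}
p_a(s)=\frac{\cosh(a\sqrt s)}{\sqrt s\,\sinh\sqrt s},
\end{equation}
the transfer function of a uniform rod heated at $x=1$ and observed at $x=a$. Let $\Lambda_a=\sqrt{4+8/a^2}$, and let $\delta_a\in(0,a^2]$ be a lower bound for the sum of the squared moduli of the coprime factors used there. Theorem~4.5 of \cite{Sas25} says that if $a,b\in(0,1)$ and $|a-b|\le\min\{a/2,\sqrt{\delta_a}/(2\Lambda_a)\}$, then the index condition holds and
\begin{equation}\label{old}
d(p_a,p_b)\le \frac{\Lambda_a}{\sqrt{\delta_a}}\,|a-b|.
\end{equation}
For several pairs outside this range, the index condition was checked there numerically.

\smallskip
\noindent{\bf Motivation.} The estimate \eqref{old} is local. At $a=\frac12$ it requires $|a-b|<0.03$ and its constant exceeds $16$. As $a\to0$, the range shrinks to a point and the constant tends to infinity. It is also one-sided, and its proof depends on the formula \eqref{uniform}. One would like to know the true size of $d(p_a,p_b)$ for all $a,b$, and what can be guaranteed when the material is not uniform and its coefficients are unknown.

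\smallskip
\noindent{\bf Contributions.} We treat the equation $\rho w_t=(kw_x)_x$, where $\rho,k$ are positive, and $\rho$ and $k^{-1}\int_0^x\rho$ are integrable. Such a pair $(\rho,k)$ is called a \emph{rod}. Let $\Delta$ be the temperature difference between the points $a$ and $b$ under steady unit heating; see \eqref{tau}. We prove the following.
\begin{itemize}
\item For the plants \eqref{uniform} and \emph{all} $a,b\in[0,1]$, the index condition holds and
$$
D\,|a^2-b^2|\le d(p_a,p_b)\le \tfrac12|a^2-b^2|,\qquad D:=d(p_0,p_1)=0.4141\ldots.
$$
Both constants are best possible (Theorem~\ref{thm_uniform}).
\item For every rod, $d(p_a,p_b)\le\Phi(\Delta)\le\Delta$, where $\Phi$ is the function given by the elementary maximisation \eqref{Phi}. The supremum of $d(p_a,p_b)$ over all rods and sensors with $\Delta\le L$ is exactly $\Phi(L)$. There is also a lower bound linear in $\Delta$, with an explicit constant depending on the rod (Theorem~\ref{thm_main}).
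\item For every rod, the index condition holds if
\begin{equation}\label{Lstar}
\Delta\le L_*:=\frac{2\zeta}{(1+\zeta^2)^{1/4}}=2.6979\ldots,
\end{equation}
where $\zeta\in(\frac\pi2,\pi)$ solves $\tan\zeta=-\zeta$. No larger constant has this property (Theorem~\ref{thm_main}).
\item For sensors that report a weighted average of the temperature, $\Delta$ is replaced by a transport distance $W$. The exact worst case under the constraint $W\le L\le2$ is $4L/(4+L^2)$ (Theorem~\ref{thm_average}).
\end{itemize}

The method is to fix a frequency $\omega$ and follow the plane curve $x\mapsto p_x(i\omega)$ from $a$ to $b$. This curve has length at most $\Delta$ and nondecreasing modulus. The extremal curves with these two properties consist of a circular arc and a tangent segment, and we construct smooth rods that approach them. The optimal lower constant $D$ needs a separate argument, which includes evaluating three rapidly convergent series at three points.

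Several ingredients are classical. The power series and energy identities of Section~\ref{S3} are of the kind used in the theory of strings \cite{KacKre}, and $\Delta$ is a normalised Elmore delay \cite{Elm}. An arc followed by a tangent is the familiar shortest path around a disc. Homotopy invariance of the index is used as in \cite{Vin,BalSas}. The positive real part test for the index, and the closed form of the chordal distance for \eqref{uniform}, appear in \cite{Sas25}.

The article is arranged as follows.
\begin{itemize}
\item Section~\ref{S2} recalls the $\nu$-metric and gives three lemmas on the chordal distance.
\item Section~\ref{S3} describes the control system and its coprime factorisation.
\item Section~\ref{S4} computes the worst case of the $\nu$-metric over all rods.
\item Section~\ref{S5} finds the best constants for the uniform rod.
\end{itemize}

\section{The $\nu$-metric: continuous coprime factors}\label{S2}

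\noindent Let $A\subset H^\infty$ consist of the functions that extend continuously to $\overline{\mC_+}\cup\{\infty\}$, and let $\Gamma=i\mR\cup\{\infty\}$. Suppose that $p=n_1/d_1$ and $\widetilde p=n_2/d_2$, where $n_j,d_j\in A$ and $1\in n_jA+d_jA$. The \emph{index condition} is that $\overline{n_1}n_2+\overline{d_1}d_2$ has no zero on $\Gamma$ and has winding number $0$ along $\Gamma$. Set
$$
\kappa(p,\widetilde p)=\max_\Gamma\frac{|n_1d_2-n_2d_1|}{\sqrt{|n_1|^2+|d_1|^2}\sqrt{|n_2|^2+|d_2|^2}}.
$$
Then $d(p,\widetilde p)=\kappa(p,\widetilde p)$ if the index condition holds, and $d(p,\widetilde p)=1$ otherwise. In either case $\kappa\le d\le1$. These notions do not depend on the factorisations chosen.

This agrees with the metric of \cite{Sas,Sas25}. There one passes to the unit disc and works in the inductive limit, as $r\to1$, of the algebras of bounded continuous functions on $\{r<|z|<1\}$. For a function continuous on the closed disc, the norm in that algebra is its maximum modulus on the circle. It is invertible exactly when it has no zero on the circle, and its index is then its winding number.

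For $u,v\in\mC$, write
\begin{equation}\label{chi}
\chi(u,v):=\frac{|u-v|}{\sqrt{1+|u|^2}\sqrt{1+|v|^2}}=\frac{|u-v|}{\sqrt{|u-v|^2+|1+\overline uv|^2}}.
\end{equation}
Thus $\chi(u,v)=1$ if and only if $\overline uv=-1$. Also, $\chi(u,v)$ depends only on $|u|$, $|v|$ and the unoriented angle between $u$ and $v$.

\begin{lemma}\label{lem_two}
If $|u-v|\le L\le 2$, then $\re(1+\overline uv)\ge1-\frac14|u-v|^2$ and $\chi(u,v)\le 4L/(4+L^2)$.
\end{lemma}

\begin{proof}
The first claim follows from $4\re(\overline uv)=|u+v|^2-|u-v|^2$. With $\delta=|u-v|$, formula \eqref{chi} then gives $\chi(u,v)\le4\delta/(4+\delta^2)$. This expression increases on $[0,2]$.
\end{proof}

For $L\ge0$, define the nondecreasing function
\begin{equation}\label{Phi}
\Phi(L):=\sup\big\{\chi(re^{-i\psi},\,r+i\eta):\ r,\eta\ge0,\ 0\le\psi\le\pi,\ r\psi+\eta\le L\big\}.
\end{equation}

\begin{lemma}\label{lem_Phi}
We have $L/\sqrt{1+L^2}\le\Phi(L)\le L$, and $\Phi(L)<1$ if and only if $L<L_*$. There are $r,\psi,\eta>0$ with $r\psi+\eta=L_*$ and $re^{i\psi}(r+i\eta)=-1$.
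\end{lemma}

\begin{proof}
The lower bound comes from $r=0$, $\eta=L$. The two points in \eqref{Phi} are at Euclidean distance at most $r\psi+\eta$, so their chordal distance is at most $L/(1+r^2)$. This gives the upper bound. It also shows, by compactness, that the supremum is attained.

Hence $\Phi(L)=1$ exactly when an admissible triple satisfies $re^{i\psi}(r+i\eta)=-1$. This equation forces $r>0$. Writing $\eta=r\tan\beta$ with $0\le\beta<\frac\pi2$, it becomes $r^2=\cos\beta$ and $\psi=\pi-\beta$. Then
$$
r\psi+\eta=\sqrt{\cos\beta}\,(\pi-\beta+\tan\beta).
$$
The derivative of the right-hand side is $\frac12\sqrt{\cos\beta}\,(\tan\beta)(\tan\beta+\beta-\pi)$. So the minimum is taken where $\tan\beta=\pi-\beta$, that is, where $\pi-\beta=\zeta$. There $\cos\beta=(1+\zeta^2)^{-1/2}$, and the minimum value is $L_*$.
\end{proof}

\begin{lemma}\label{lem_curve}
Let $\gamma:[a,b]\to\mC\setminus\{0\}$ be an absolutely continuous curve of length at most $L$, with $|\gamma|$ nondecreasing. Then $\chi(\gamma(a),\gamma(b))\le\Phi(L)$.
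\end{lemma}

\begin{proof}
Write $\gamma=\varrho e^{i\vartheta}$, with $\varrho>0$ and $\vartheta$ real and absolutely continuous. Put
$$
r=\varrho(a),\quad R=\varrho(b),\quad \eta=\sqrt{R^2-r^2},\quad \beta=\arccos(r/R),
$$
and let $\theta\in[0,\pi]$ be the angle between $\gamma(a)$ and $\gamma(b)$. By the Cauchy--Schwarz inequality,
$$
|\gamma'|=\sqrt{(\varrho')^2+(\varrho\vartheta')^2}\ge\varrho'\sqrt{1-r^2/\varrho^2}+r|\vartheta'|.
$$
Since $\int_r^R\sqrt{1-r^2/\varrho^2}\,d\varrho=\eta-r\beta$, integration gives $L\ge\eta+r(\theta-\beta)$.

If $\theta\ge\beta$, take $\psi=\theta-\beta$. The triple $(r,\psi,\eta)$ is admissible in \eqref{Phi}. The points $re^{-i\psi}$ and $r+i\eta=Re^{i\beta}$ have moduli $r,R$ and make the angle $\theta$, so the claim follows.

If $\theta<\beta$, then $R\cos\theta>r$. Hence $\delta:=|\gamma(b)-\gamma(a)|$ satisfies $\delta^2=R^2+r^2-2rR\cos\theta\le R^2$. As $\delta\le L$, we get $\chi(\gamma(a),\gamma(b))\le\delta/\sqrt{1+\delta^2}\le L/\sqrt{1+L^2}\le\Phi(L)$.
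\end{proof}

\section{Control system}\label{S3}

\noindent A \emph{rod} is a pair of measurable functions $\rho,k:(0,1)\to(0,\infty)$, the heat capacity and the conductivity, such that
$$
\rho\in L^1(0,1)\quad\text{and}\quad M/k\in L^1(0,1),\qquad\text{where } M(x):=\int_0^x\rho.
$$
It is \emph{regular} if $\rho$ and $k$ are smooth and strictly positive on $[0,1]$. For $a\in[0,1]$, the system is
$$
\begin{array}{rl}
\text{(PDE)}&\rho(x)w_t=(k(x)w_x)_x\qquad(0<x<1,\ t\ge0),\\[2pt]
\text{(BC)}&(kw_x)(0,t)=0,\quad (kw_x)(1,t)=u(t),\\[2pt]
\text{(IC)}&w(x,0)=0,\\[2pt]
\text{(Observation)}&y(t)=w(a,t).
\end{array}
$$
Define
\begin{equation}\label{tau}
\tau(x):=\frac1{M(1)}\int_0^x\frac Mk,\qquad \Delta(a,b):=|\tau(a)-\tau(b)|.
\end{equation}
The function $t/M(1)+\tau(x)$ solves (PDE) and (BC) with $u\equiv1$, which explains the description of $\Delta$ in the Introduction. For the \emph{uniform rod} $\rho=k=1$, we have $\tau(x)=x^2/2$. The same $\tau$ arises for $\rho=k=x^{N-1}$, that is, for radial diffusion in the unit ball of $\mR^N$.

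Replacing $\rho$ by $\rho/M(1)$ rescales time, and so dilates the Laplace variable $s$. This changes neither $\tau$, nor $\kappa$, nor the index condition. \emph{We assume from now on that $M(1)=1$.}

\smallskip
\noindent{\bf The transfer function.} Laplace transformation gives $(k\widehat w')'=s\rho\widehat w$, $(k\widehat w')(0)=0$ and $(k\widehat w')(1)=\widehat u$. Here primes denote $x$-derivatives, and $\widehat w$ and $k\widehat w'$ are required to be absolutely continuous on $[0,1]$. A function $\phi$ with $\phi(0)=1$ satisfies the first two equations if and only if
\begin{equation}\label{volterra}
\phi(x,s)=1+s\int_0^xq(\xi,s)\,d\tau(\xi),\qquad q(x,s):=\frac1{M(x)}\int_0^x\phi(\xi,s)\rho(\xi)\,d\xi,
\end{equation}
where $q(0,s):=1$. Iteration gives $\phi=\sum_{j\ge0}s^j\phi_j$ and $q=\sum_{j\ge0}s^jq_j$, with
\begin{equation}\label{recursion}
\phi_0=1,\qquad q_j(x)=\frac1{M(x)}\int_0^x\phi_j\rho,\qquad \phi_{j+1}(x)=\int_0^xq_j\,d\tau.
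\end{equation}
By induction, each $\phi_j$ is nondecreasing and
\begin{equation}\label{majorant}
0\le q_j(x)\le\phi_j(x)\le\frac{\tau(x)^j}{j!}.
\end{equation}
So $\phi$ and $q$ are entire in $s$ and continuous in $x$. The same iteration shows that a solution of the first two equations which vanishes at $0$ vanishes identically. Hence $\widehat w$ is a multiple of $\phi$. Since $k\phi'=sMq$, the transfer function from $u$ to $y$ is
\begin{equation}\label{pa}
p_a(s)=\frac{\phi(a,s)}{s\,q(1,s)},\qquad\text{and}\qquad
\frac{\partial}{\partial x}p_x(s)=\frac{q(x,s)}{q(1,s)}\,\tau'(x).
\end{equation}
For the uniform rod this is \eqref{uniform}.

\begin{proposition}\label{prop_mono}
Let $\re s\ge0$ and $s\ne0$. Then $1\le|q(x,s)|\le|\phi(x,s)|$ on $[0,1]$, and $|q(\cdot,s)|$ is strictly increasing. For $a<b$, the curve $[a,b]\ni x\mapsto p_x(s)$ avoids $0$, has nondecreasing modulus, and has length strictly less than $\Delta(a,b)$.
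\end{proposition}

\begin{proof}
Let $g=\phi-q$. By \eqref{volterra}, almost everywhere,
$$
\phi'=s\tau'q,\qquad (Mq)'=\rho\phi,\qquad Mq'=\rho g,\qquad (Mg)'=sM\tau'q.
$$
The functions $M\overline qg$ and $M\overline\phi q$ are locally absolutely continuous on $(0,1]$ and tend to $0$ at $0$. The product rule therefore gives
\begin{align}
(M\overline qg)(x)&=\int_0^x\rho|g|^2+s\int_0^xM|q|^2\,d\tau,\label{E1}\\
(M\overline\phi q)(x)&=\int_0^x\rho|\phi|^2+\overline s\int_0^xM|q|^2\,d\tau.\label{E2}
\end{align}
By \eqref{E1}, $\re(\overline qg)\ge0$. Thus $|\phi|=|q+g|\ge|q|$, and $M(|q|^2)'=2\rho\re(\overline qg)\ge0$, whence $|q|\ge1$. It follows that $(Mg)'\neq0$ almost everywhere, so $g$ does not vanish identically on any interval. Now \eqref{E1} gives $\re(\overline qg)>0$ on $(0,1]$, and so $|q|$ is strictly increasing. By \eqref{E2}, $(|\phi|^2)'=2\tau'\re(s\overline\phi q)\ge0$. The statements about the curve follow from \eqref{pa}.
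\end{proof}

Letting $s\to0$ in the second formula of \eqref{pa}, we see also that $\|p_a-p_b\|_\infty=\Delta(a,b)$. Thus the difference of the two unstable plants is stable, and this suggests using a common denominator. Set
\begin{equation}\label{factors}
d_\circ(s):=\frac s{s+1},\qquad n_a(s):=d_\circ(s)p_a(s)=\frac{\phi(a,s)}{(s+1)q(1,s)}.
\end{equation}

\begin{proposition}\label{prop_coprime}
We have $n_a\in A$, $n_a(0)=1$, $n_a(\infty)=0$ and $1\in n_aA+d_\circ A$. Moreover, $\|n_a-n_b\|_\infty\le\Delta(a,b)$.
\end{proposition}

\begin{proof}
As $|q(1,s)|\ge1$ on $\overline{\mC_+}$, the function $n_a$ is holomorphic near every point of $\overline{\mC_+}$, and $n_a(0)=1$. For $s\in\overline{\mC_+}\setminus\{0\}$, take real parts in \eqref{E2} at $x=1$ and divide by $|s||q(1,s)|^2$. This yields
$$
|p_1(s)|\ge|s|\int_0^1|p_x(s)|^2\rho(x)\,dx.
$$
Given $\epsilon>0$, choose $c<1$ with $\Delta(c,1)\le\epsilon/2$. If $|p_1(s)|\ge\epsilon$, then $|p_x(s)|\ge\frac12|p_1(s)|$ for $x\in[c,1]$ by Proposition~\ref{prop_mono}. Hence $|s|\le4/(\epsilon\int_c^1\rho)$. It follows that $|p_a(s)|\le|p_1(s)|\to0$ as $s\to\infty$ in $\overline{\mC_+}$. So $n_a\in A$ and $n_a(\infty)=0$.

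Since $n_a(0)=1$, we have $(1-n_a)/d_\circ\in A$, which gives coprimeness. The last claim follows from $|d_\circ|\le1$.
\end{proof}

The function in the index condition for $(p_a,p_b)$ is thus $f_{a,b}:=\overline{n_a}n_b+|d_\circ|^2$. It satisfies
\begin{equation}\label{fab}
f_{a,b}(0)=f_{a,b}(\infty)=1,\qquad f_{a,b}(i\omega)=\frac{\omega^2}{1+\omega^2}\big(1+\overline{p_a(i\omega)}\,p_b(i\omega)\big)\quad(\omega\ne0).
\end{equation}
The quotient defining $\kappa$ vanishes at $0$ and $\infty$, and $p_a(\overline s)=\overline{p_a(s)}$. Hence
\begin{equation}\label{kappa}
\kappa(p_a,p_b)=\max_{\omega>0}\chi\big(p_a(i\omega),p_b(i\omega)\big).
\end{equation}

\section{Computation of the worst case of $d(p_a,p_b)$}\label{S4}

\noindent We first construct the rods that will prove optimality. Their limits, as $x$ varies at a fixed frequency, trace an arc followed by a tangent segment.

\begin{proposition}\label{prop_extremal}
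Let $\sigma>0$, $\eta\ge0$ and $\ell=\sigma+\eta$. There are regular rods $(\rho_n,k_n)$ with $\tau_n'\le\ell$ whose transfer functions $p^{(n)}_x$ converge, for each $x\in[0,1]$ and locally uniformly on $\overline{\mC_+}\setminus\{0\}$, to
$$
P_x(s):=\begin{cases}e^{-s(\sigma-\ell x)}/s&\text{if }\ell x\le\sigma,\\ \ell x-\sigma+1/s&\text{if }\ell x\ge\sigma.\end{cases}
$$
\end{proposition}

\begin{proof}
Let $x_0=\sigma/\ell$, and set
$$
\rho_n(x)=c_ne^{-n(x-x_0)^2},\qquad k_n(x)=\frac1\ell\Big(M_n(x)+\frac1nM_n\big(\tfrac1n\big)\Big),
$$
where $c_n$ is chosen so that $M_n(1)=1$. Then $\tau_n'=M_n/k_n\le\ell$ everywhere, and $\tau_n'\ge\ell n/(n+1)$ on $[\frac1n,1]$.

Fix $x>0$. The function $\xi\mapsto(\xi-x_0)^2$ has the unique minimiser $\min\{x,x_0\}$ on $[0,x]$. So the probability measures $\rho_n(\xi)\,d\xi/M_n(x)$ on $[0,x]$ converge weakly to the point mass there. Define
$$
\phi_0^\infty=1,\qquad \phi_{j+1}^\infty(x)=\ell\int_0^x\phi_j^\infty(\min\{\xi,x_0\})\,d\xi.
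$$
Suppose that $\phi_j^{(n)}\to\phi_j^\infty$ uniformly. Then $q_j^{(n)}(x)\to\phi_j^\infty(\min\{x,x_0\})$ pointwise and boundedly. By \eqref{recursion} and dominated convergence, $\phi_{j+1}^{(n)}\to\phi_{j+1}^\infty$ uniformly. Hence these limits hold for all $j$.

By \eqref{majorant}, the coefficients of index $j$ are at most $\ell^j/j!$. So, locally uniformly in $s$, we have $\phi^{(n)}(x,s)\to\phi^\infty(x,s):=\sum_js^j\phi_j^\infty(x)$ and $q^{(n)}(1,s)\to\phi^\infty(x_0,s)$. The limit solves
$$
\phi^\infty(x,s)=1+s\ell\int_0^x\phi^\infty(\min\{\xi,x_0\},s)\,d\xi.
$$
It therefore equals $e^{s\ell x}$ for $x\le x_0$, and $e^{s\sigma}(1+s(\ell x-\sigma))$ for $x\ge x_0$. Now use \eqref{pa}.
\end{proof}

\begin{theorem}\label{thm_main}
Let $L_*$ and $\Phi$ be as in \eqref{Lstar} and \eqref{Phi}. For every rod and all $a,b\in[0,1]$, with $\Delta=\Delta(a,b)$, the following hold.
\begin{enumerate}
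\item If $\Delta\le L_*$, then the index condition holds, and $d(p_a,p_b)=\kappa(p_a,p_b)<1$.
\item $\displaystyle\frac{\Delta}{5(1+\tau(1)^2)}\le d(p_a,p_b)\le\Phi(\Delta)\le\Delta$.
\end{enumerate}
The function $\Phi$ and the constant $L_*$ are optimal, even among regular rods:
\begin{enumerate}
\setcounter{enumi}{2}
\item For every $L>0$, the supremum of $d(p_0,p_1)$ over the regular rods with $\Delta(0,1)\le L$ equals $\Phi(L)$.
\item For every $L>L_*$, there is a regular rod with $\Delta(0,1)\le L$ for which $(p_0,p_1)$ violates the index condition.
\end{enumerate}
\end{theorem}

\begin{proof}
In (1) and (2) we may assume that $a<b$.

(1) Let $x\in(a,b]$ and $\omega\ne0$. By Proposition~\ref{prop_mono}, the curve $[a,x]\ni\xi\mapsto p_\xi(i\omega)$ satisfies the hypotheses of Lemma~\ref{lem_curve} with some $L<L_*$. So $\chi(p_a(i\omega),p_x(i\omega))<1$ by Lemma~\ref{lem_Phi}. By \eqref{chi} and \eqref{fab}, $f_{a,x}$ has no zero on $\Gamma$. By Proposition~\ref{prop_coprime}, $x\mapsto f_{a,x}$ is continuous in the supremum norm, and $f_{a,a}>0$. Hence $f_{a,b}$ has winding number $0$. Finally, $\kappa<1$ because the maximum in \eqref{kappa} is attained.

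(2) If $\Delta\le L_*$, the upper bound follows from (1), \eqref{kappa}, Proposition~\ref{prop_mono} and Lemma~\ref{lem_curve}. If $\Delta>L_*$, then $d\le1=\Phi(\Delta)$.

For the lower bound, let $\ell=\tau(1)$ and $s=i/\ell$. By \eqref{majorant}, each of $\phi(x,s)$ and $q(x,s)$ has the form $\sum_ji^jc_j$, with $c_0=1$ and $0\le c_j\le1/j!$. Grouping the terms by $j$ modulo $4$ gives
$$
|\re\phi|\le1.05,\qquad|\im\phi|\le1.01,\qquad\re q\ge0.49.
$$
In particular $|\phi|^2\le2.2$. By Proposition~\ref{prop_mono}, $Q:=|q(1,s)|$ satisfies $1\le Q^2\le2.2$. From \eqref{pa},
$$
|p_b(s)-p_a(s)|\ge\frac{0.49\,\Delta}{Q},\qquad 1+|p_x(s)|^2\le\frac{2.2\,(1+\ell^2)}{Q^2}.
$$
Thus $d\ge\kappa\ge0.49\,Q\Delta/(2.2(1+\ell^2))\ge\Delta/(5(1+\ell^2))$.

(3) By (2), the supremum is at most $\Phi(L)$. Let $(r,\psi,\eta)$ be admissible in \eqref{Phi}, with $r,\psi>0$. Apply Proposition~\ref{prop_extremal} with $\sigma=r\psi$. The resulting rods have $\Delta(0,1)\le L$, and
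$$
P_0(i/r)=-i\,re^{-i\psi},\qquad P_1(i/r)=-i\,(r+i\eta).
$$
Since $d\ge\kappa$, we get $\liminf_nd(p_0^{(n)},p_1^{(n)})\ge\chi(re^{-i\psi},r+i\eta)$. Such triples are dense among the admissible ones, and this proves (3).

(4) Take the triple from the last sentence of Lemma~\ref{lem_Phi}, and again let $\sigma=r\psi$, so that $\ell=L_*$. The continuous functions $G_n(\omega):=\overline{p_0^{(n)}(i\omega)}\,p_1^{(n)}(i\omega)$ converge locally uniformly on $(0,\infty)$ to
$$
G(\omega)=\frac{e^{i\sigma\omega}(1+i\eta\omega)}{\omega^2}.
$$
We have $G(1/r)=-1$, and the argument of $G$ is strictly increasing. So $\im G$ changes sign at $1/r$. By the intermediate value theorem, for large $n$ there are $\omega_n\to1/r$ with $G_n(\omega_n)$ real. These values tend to $-1$, so $\lambda_n^2G_n(\omega_n)=-1$ for some positive $\lambda_n\to1$.

By \eqref{volterra} and \eqref{pa}, replacing $k$ by $k/\lambda$ replaces $\tau$ by $\lambda\tau$ and $p_x(s)$ by $\lambda p_x(\lambda s)$. For the regular rod $(\rho_n,k_n/\lambda_n)$, the function $f_{0,1}$ therefore vanishes at $i\omega_n/\lambda_n$. For large $n$, this rod has $\Delta(0,1)\le\lambda_nL_*\le L$.
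\end{proof}

\noindent{\bf Averaging sensors.} For a Borel probability measure $\mu$ on $[0,1]$, the observation $y(t)=\int w(x,t)\,d\mu(x)$ has transfer function $p_\mu=\int p_x\,d\mu(x)$. For two such measures, let
$$
W(\mu,\widetilde\mu):=\int_0^1\big|\mu([0,x])-\widetilde\mu([0,x])\big|\,d\tau(x).
$$
This is their $1$-Wasserstein distance in the coordinate $\tau$. For point masses at $a$ and $b$, it equals $\Delta(a,b)$.

\begin{theorem}\label{thm_average}
Let $0<L\le2$. For every rod and all probability measures with $W(\mu,\widetilde\mu)\le L$, the index condition holds for $(p_\mu,p_{\widetilde\mu})$, and
$$
d(p_\mu,p_{\widetilde\mu})\le\frac{4L}{4+L^2}.
$$
The right-hand side is the supremum of the left-hand side over all regular rods and all such measures.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop_coprime}, $n_\mu:=\int n_x\,d\mu(x)$ belongs to $A$, with $n_\mu(0)=1$ and $n_\mu(\infty)=0$. By \eqref{factors} it is holomorphic near $0$. So $p_\mu=n_\mu/d_\circ$ is a coprime factorisation, and \eqref{fab} and \eqref{kappa} remain valid. By \eqref{pa} and Fubini's theorem,
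$$
p_\mu(s)-p_{\widetilde\mu}(s)=\int_0^1\big(\widetilde\mu([0,x])-\mu([0,x])\big)\frac{q(x,s)}{q(1,s)}\,d\tau(x).
$$
For $s=i\omega\ne0$, this has modulus strictly less than $L$, by Proposition~\ref{prop_mono}. Lemma~\ref{lem_two} shows that the function in the index condition has positive real part on $\Gamma$, and hence winding number $0$. The same lemma gives the bound.

For optimality, take $r$ large and apply Proposition~\ref{prop_extremal} with $\eta=0$ and $\sigma=\ell=2\pi r$. Then $P_x(i/r)=-ire^{2\pi ix}$. Let $h=L/(4\pi r)<\frac14$, and let $\mu_\pm$ give mass $\frac12$ to each of the points $\frac14\mp h$ and $\frac34\pm h$. For each of the rods, $W(\mu_+,\mu_-)\le2h\ell=L$. Also,
$$
\lim_{n\to\infty}p^{(n)}_{\mu_\pm}(i/r)=\mp ir\sin\frac L{2r}.
$$
As $r\to\infty$, these limits tend to $\mp iL/2$, and $\chi(-iL/2,iL/2)=4L/(4+L^2)$.
\end{proof}

For the uniform rod, $W\le\tau(1)=\frac12$. So Theorem~\ref{thm_average} applies to every pair of averaging sensors on it.

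\section{Computation of the best constants for the uniform rod}\label{S5}

\noindent In this section $p_a$ is given by \eqref{uniform}, and $\Delta(a,b)=\frac12|a^2-b^2|$. We locate the frequency at which $\kappa(p_0,p_1)$ is attained, and compare all other pairs with $(0,1)$ at that frequency.

\smallskip
\noindent{\bf The chordal distance in terms of positive series.} For $\omega>0$, let $z=\sqrt{i\omega}$ and $Y=\omega^2$. With $t=\sqrt{2\omega}$, we have $2|\cosh z|^2=\cosh t+\cos t$ and $2|\sinh z|^2=\cosh t-\cos t$. Together with the product formulas for $\cosh$ and $\sinh$, this gives
\begin{align*}
C(Y)&:=|\cosh z|^2=\sum_{j\ge0}\frac{(4Y)^j}{(4j)!}=\prod_{n\ge1}\Big(1+\frac Y{\pi^4(n-\frac12)^4}\Big),\\
S(Y)&:=\Big|\frac{\sinh z}z\Big|^2=\sum_{j\ge0}\frac{2(4Y)^j}{(4j+2)!}=\prod_{n\ge1}\Big(1+\frac Y{\pi^4n^4}\Big).
\end{align*}
Recall that $\sum(\pi n)^{-4}=\frac1{90}$ and $\sum(\pi n)^{-8}=\frac1{9450}$. In particular,
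\begin{equation}\label{derivs}
C'\ge\tfrac16\quad\text{and}\quad0\le S'/S\le\tfrac1{90}\qquad\text{on }[0,\infty).
\end{equation}
For $0\le a\le b\le1$, put $m=\frac12(b+a)$, $h=\frac12(b-a)$ and $E_a(Y)=YS(Y)+C(a^4Y)$. We have $|p_a(i\omega)|^2=C(a^4Y)/(YS(Y))$ and $\cosh bz-\cosh az=2\sinh mz\,\sinh hz$. So the closed form from \cite{Sas25} can be written as
\begin{equation}\label{K}
\chi\big(p_a(i\omega),p_b(i\omega)\big)=\frac{b^2-a^2}2\sqrt{K_{a,b}(Y)},\quad
K_{a,b}(Y):=\frac{Y^2S(Y)S(m^4Y)S(h^4Y)}{E_a(Y)E_b(Y)}.
\end{equation}

\begin{proposition}\label{prop_location}
The maximum of $K_{0,1}$ on $(0,\infty)$ is attained at a point $Y_*\in(15,16)$, and $0.686<K_{0,1}(Y_*)<0.68622$.
\end{proposition}

\begin{proof}
Write $K_{0,1}=T/U$, where
$$
T(Y):=S(Y/16)^2,\qquad U:=S+\frac{1+C}Y+\frac C{Y^2S}\ge1.
$$
Let $J:=0.686\,U-T$, so that $K_{0,1}=0.686-J/U$.

\smallskip
\noindent\emph{Step 1: $J$ is convex on $(0,\infty)$.} We have $YT(Y)=4|\cosh z-1|^2$ and $\re\cosh z=\sum_j(-Y)^j/(4j)!$. Hence
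$$
T(Y)=\sum_{j\ge0}\frac{4^{j+2}+8(-1)^j}{(4j+4)!}\,Y^j.
$$
For $j\ge2$, the ratio of the $j$th coefficient of $T$ to that of $S$ is at most $12/((4j+3)(4j+4))\le\frac1{11}$. So $0.686\,S-T$ is convex. The function $(1+C)/Y$ is convex, being $2/Y$ plus a power series with positive coefficients. Finally,
$$
\Big(\log\frac C{Y^2S}\Big)''=\frac1{Y^2}+\sum_{n\ge0}\bigg(\frac1{(Y+\pi^4n^4)^2}-\frac1{(Y+\pi^4(n+\frac12)^4)^2}\bigg)>0,
$$
so $C/(Y^2S)$ is convex too.

\smallskip
\noindent\emph{Step 2: Three values.} For $Y\le16$, the terms with $j\ge5$ contribute less than $10^{-9}$ to each of $C$, $S$ and $T$. Summing the first five terms gives the following table, in which each entry has error less than $10^{-7}$.
$$
\begin{array}{|c|c|c|c|c|r|}
\hline
Y&S&C&T&U&\multicolumn{1}{c|}{J}\\ \hline
15&1.1686558&3.5897373&1.0209575&1.4882902&0.0000095\\
15.5&1.1743463&3.6791689&1.0216604&1.4892685&-0.0000222\\
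16&1.1800413&3.7688020&1.0223635&1.4905672&0.0001656\\ \hline
\end{array}
$$
By convexity, $J>0$ outside $(15,16)$, so $K_{0,1}<0.686$ there. As $K_{0,1}(15.5)>0.686$, the maximum lies in $(15,16)$ and exceeds $0.686$. Convexity also gives, on $[15,16]$,
$$
J\ge2J(15.5)-\max\{J(15),J(16)\}>-0.00022.
$$
Since $U\ge1$, the upper bound follows.
\end{proof}

\begin{proposition}\label{prop_compare}
If $15\le Y\le16$ and $0\le a\le b\le1$, then $K_{a,b}(Y)\ge K_{0,1}(Y)$.
\end{proposition}

\begin{proof}
\emph{Step 1: Reduction to $b=1$.} We have $E_b(Y)\le E_1(16)<23$ and $m^3+h^3\le b^3$. By \eqref{derivs},
$$
\frac\partial{\partial b}\log K_{a,b}(Y)\le\frac{2Y(m^3+h^3)}{90}-\frac{4Yb^3}{6\cdot23}\le Yb^3\Big(\frac1{45}-\frac2{69}\Big)\le0.
$$
So we may take $b=1$, and then $m+h=1$. With $F(x):=\log S(x^4Y)$, we have
\begin{equation}\label{ratio}
\frac{K_{a,1}(Y)}{K_{0,1}(Y)}=e^X\,\frac{E_0(Y)}{E_a(Y)},\qquad X:=F(m)+F(h)-2F(\tfrac12).
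\end{equation}
Put $\alpha=a^2\in[0,1]$.

\smallskip
\noindent\emph{Step 2: $E_a/E_0\le1+0.14\,\alpha^2$.} For $j\ge3$, the ratio of the $j$th coefficient of $C$ to that of $YS$ is $2/(4j(4j-1))<0.14$. Discarding the terms of degree at least $3$ therefore gives
$$
0.14\,(1+YS)-(C-1)\ge\frac7{50}-\frac2{75}Y+\frac{73}{63000}Y^2.
$$
This quadratic equals $\frac1{1400}$ at $Y=15$ and increases from there. So $C(Y)-1\le0.14\,E_0$. As $C$ has positive coefficients,
$$
E_a-E_0=C(\alpha^2Y)-1\le\alpha^2(C(Y)-1)\le0.14\,\alpha^2E_0.
$$

\noindent\emph{Step 3: $e^X\ge1+0.14\,\alpha^2$.} For $c>0$ and $v=cx^4$,
$$
\frac{d^2}{dx^2}\Big(\log(1+v)-v+\frac{v^2}2\Big)=4cx^2\Big(\frac{3-v}{(1+v)^2}-3+7v\Big)=\frac{4cx^2(11v^2+7v^3)}{(1+v)^2}\ge0.
$$
Summing over $c=Y/(\pi n)^4$, $n\ge1$, shows that $F-F_0$ is convex, where
$$
F_0(x):=\frac{Yx^4}{90}-\frac{Y^2x^8}{18900}.
$$
Since $m=\frac12(1+a)$ and $h=\frac12(1-a)$, it follows that
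\begin{align*}
X&\ge F_0(m)+F_0(h)-2F_0(\tfrac12)\\
&=\frac Y{720}(6\alpha+\alpha^2)-\frac{Y^2}{2419200}(28\alpha+70\alpha^2+28\alpha^3+\alpha^4)\\
&\ge\Big(\frac Y{120}-\frac{Y^2}{86400}\Big)\alpha(1-\alpha)+\Big(\frac{7Y}{720}-\frac{127\,Y^2}{2419200}\Big)\alpha^2.
\end{align*}
The two brackets increase on $[15,16]$, and at $Y=15$ they exceed $0.12$ and $0.134$ respectively. Hence $X\ge0.12\,\alpha$ and $X\ge0.134\,\alpha^2$. Consequently,
$$
e^X\ge1+X+\tfrac12X^2\ge1+(0.134+0.0072)\alpha^2\ge1+0.14\,\alpha^2.
$$
By Steps 2 and 3, the ratio \eqref{ratio} is at least $1$.
\end{proof}

\begin{theorem}\label{thm_uniform}
Let $p_a$ be given by \eqref{uniform}, with the coprime factors \eqref{factors}, and let $D:=d(p_0,p_1)$. Then $0.4141<D<0.4142$, and for all $a,b\in[0,1]$ the following hold.
\begin{enumerate}
\item $\re(\overline{n_a}n_b+|d_\circ|^2)\ge\frac67$ on $\Gamma$. In particular, the index condition holds.
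\item $D\,|a^2-b^2|\le d(p_a,p_b)=\kappa(p_a,p_b)\le\frac12|a^2-b^2|$.
\end{enumerate}
Neither constant in \textup{(2)} can be improved, even if $a,b$ are restricted to $(0,1)$.
\end{theorem}

\begin{proof}
(1) At $s=i\omega\neq0$, we have $|p_a-p_b|\le\frac12$ by Proposition~\ref{prop_mono}. Also, $1/S(Y)\ge e^{-Y/90}\ge1-Y/90$ by \eqref{derivs}. Thus
$$
\re(\overline{p_a}p_b)=\tfrac12\big(|p_a|^2+|p_b|^2-|p_a-p_b|^2\big)\ge\frac1{YS(Y)}-\frac18\ge\frac1Y-\frac1{90}-\frac18.
$$
By \eqref{fab}, $\re f_{a,b}(i\omega)\ge\big(1+(\frac78-\frac1{90})Y\big)/(1+Y)\ge\frac67$, and $f_{a,b}=1$ at $0$ and $\infty$.

(2) By (1), $d=\kappa$. The upper bound is Theorem~\ref{thm_main}(2). By \eqref{kappa} and \eqref{K}, $D=\frac12\sqrt{K_{0,1}(Y_*)}$, and Proposition~\ref{prop_location} gives $0.4141<D<0.4142$. For $a\le b$, Proposition~\ref{prop_compare} yields
$$
d(p_a,p_b)\ge\frac{b^2-a^2}2\sqrt{K_{a,b}(Y_*)}\ge\frac{b^2-a^2}2\sqrt{K_{0,1}(Y_*)}=D\,(b^2-a^2).
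$$

It remains to prove optimality. The lower bound is an equality for $(a,b)=(0,1)$. For each $\omega>0$, formula \eqref{K} gives
$$
\liminf_{a\nearrow1}\frac{d(p_a,p_1)}{1-a^2}\ge\frac12\sqrt{K_{1,1}(\omega^2)}=\frac1{2(1+|p_1(i\omega)|^2)},
$$
and the right-hand side tends to $\frac12$ as $\omega\to\infty$. By the upper bound and the triangle inequality, $d(p_a,p_b)$ is continuous on $[0,1]^2$. So the best constants on $(0,1)^2$ are the same.
\end{proof}

\noindent{\bf Numerical example.} Let $a=\frac12$. The table compares the bounds of Theorem~\ref{thm_uniform}, rounded outwards, with the values of $d(p_a,p_b)$ computed numerically in \cite{Sas25}. All six pairs lie outside the range of \eqref{old}, and Theorem~\ref{thm_uniform}(1) proves the index condition for each of them.
$$
\begin{array}{|c|c|c|c|c|c|c|}
\hline
b&0.3&0.4&0.6&0.7&0.75&0.8\\ \hline
\text{lower bound}&0.0662&0.0372&0.0455&0.0993&0.1294&0.1614\\
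\text{computed value}&0.0698&0.0393&0.0479&0.1040&0.1350&0.1678\\
\text{upper bound}&0.0800&0.0450&0.0550&0.1200&0.1563&0.1950\\ \hline
\end{array}
$$

\end{document}
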